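# One Construction for the VC-Dimension Bounds of Univariate Decision Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yıldız's lower bound on the VC-dimension of a univariate decision tree rests on two separately proved facts: an exact formula for a single node, and an inequality between a tree and its subtrees. We obtain both from one short construction, which replaces a point of a shattered set by several clones. The construction also gives a stronger bound, accurate up to an additive constant for every fixed tree structure on binary features. It carries over to $L$-ary and continuous features. We show that Yıldız's auxiliary formula for a single $L$-ary node is false in general, but never off by more than one.**

***Index Terms*—Decision Trees, VC-Dimension, Shattering, Learning Theory**

## I. Introduction

A univariate decision tree classifies an example by testing one feature at a time. Choosing the size of such a tree, for instance by structural risk minimization, requires a measure of its capacity. The usual measure is the Vapnik-Chervonenkis (VC) dimension. A class of classifiers *shatters* a set of points if it realizes every 0/1 labeling of them, and its VC-dimension is the largest size of a shattered set.

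Our classes consist of all trees with a given structure, the tests and the leaf labels being free. For $d$ features and $N$ internal nodes, the closest earlier results are these:

- Yıldız [1], [2] proved that a single node on binary features has VC-dimension $\lfloor\log_2(d+1)\rfloor+1$, and that the VC-dimension of a tree is at least the sum of those of its subtrees on $d-1$ features. Together these give a recursive lower bound for every structure, the main result of [1].
- Littlestone [3] proved the lower bound $r\lfloor\log_2(d/r)\rfloor$ for monotone disjunctions of $r$ variables, using a separate block of features for each variable.
- For real features, Leboeuf, LeBlanc and Marchand [4] found the exact VC-dimension of a single node and the general upper bound $O(N\log(Nd))$. In [5] they extended their upper bounds to categorical features.

The proof in [1] is elementary, but has several stages. It reduces the labelings of $m$ points to $2^{m-1}-1$ representatives, builds a sample from their matrix to treat one node, counts them again for the converse, and then builds a different sample to join two subtrees.

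We use a single construction, proved in Theorem 1. The one-node lower bound is the case in which the subtrees have no features. The subtree inequality is the case in which the root has one feature. No reduction or enumeration of labelings is needed, and the converse for one node takes a sentence.

Two ingredients are taken from [1]: indexing features by subsets of points, and routing points to subtrees by a new feature. Giving each test its own block of features follows [3]. What we add is the cloning step, in which the root hands the mistakes of one subtree to the other. None of the cited results is assumed.

Section II contains the whole proof of the main result. Sections III and IV treat $L$-ary and continuous features, Section V examines tightness, and Section VI concludes.

## II. VC-Dimension of Trees with Binary Features

A *structure* $T$ is either a leaf or a root with a left subtree $T_0$ and a right subtree $T_1$. "Node" always means internal node. A *stump* is a structure with one node, and the *height* of a structure is the largest number of nodes on a root-to-leaf path.

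A hypothesis assigns a feature to each node and a label in $\{0,1\}$ to each leaf. A point goes left when the tested feature is 0 and right when it is 1. Let $V(T,d)$ be the VC-dimension of this class on $\{0,1\}^d$. As in [1], no binary feature is tested twice on a path, so the notation presumes that $d$ is at least the height of $T$. Allowing repeated tests would change none of the proofs.

Every class contains both constants, so $V(T,d)\ge1$. For a leaf $V(T,d)=1$. This includes $d=0$, where the input space is a single point.

**Theorem 1:** If $T$ has subtrees $T_0$ and $T_1$, then for every $n\ge1$,

$$V(T,d+n)\ \ge\ V(T_0,d)+V(T_1,d)+\lfloor\log_2(n+1)\rfloor-1. \tag{1}$$

*Proof:* Let $k=\lfloor\log_2(n+1)\rfloor$. Take largest sets $S_0,S_1\subseteq\{0,1\}^d$ shattered by $T_0,T_1$, and replace one point of $S_1$ by $k$ clones of itself. Now add the $n$ new features. Each is 0 on the points of $S_0$ and 1 on the uncloned points of $S_1$. On the clones, let them include the indicator of every nonempty set of clones. This is possible because $2^k-1\le n$.

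Given any labeling, choose a hypothesis $h_0$ for $T_0$, on the old features, that is correct on $S_0$. It gives all clones the same answer. Let $A$ be the set of clones on which it errs, or the set of all clones if it errs on none. In either case the clones in $A$ share a label. So some hypothesis $h_1$ for $T_1$, on the old features, is correct on $A$ and on the uncloned points of $S_1$. At the root, test the feature that indicates $A$. It sends exactly these points to $h_1$, and the rest to $h_0$, which is correct on them. Hence the $|S_0|+|S_1|+k-1$ points are shattered, and in particular distinct. ■

For example, let $T_0$ be a leaf and $T_1$ a stump, with $d=1$ and $n=3$. Take $S_0=\{0\}$ and $S_1=\{0,1\}$, and replace $0\in S_1$ by clones $z_1,z_2$:

$$\begin{array}{l|c|ccc} & \text{old} & \{z_1\} & \{z_2\} & \{z_1,z_2\}\\ \hline \text{from } S_0 & 0&0&0&0\\ \text{from } S_1 & 1&1&1&1\\ z_1 & 0&1&0&1\\ z_2 & 0&0&1&1 \end{array}$$

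For the labeling $(0,0,1,0)$, the constant $h_0=0$ errs on the clone $z_1$ but not on $z_2$. The root tests the column $\{z_1\}$, and the stump separates the second and third rows.

The main result of [1] now follows by substitution.

**Theorem 2** (Yıldız [1, Theorems 1 and 2, algorithm LB-binary])**:**

(a) If $T$ is a stump, then $V(T,d)=\lfloor\log_2(d+1)\rfloor+1$.

(b) If $T$ has subtrees $T_0,T_1$, then $V(T,d)\ge V(T_0,d-1)+V(T_1,d-1)$.

(c) Define $\mathrm{LB}(T,d)$ to be $1$ for a leaf, $\lfloor\log_2(d+1)\rfloor+1$ for a stump, and $\mathrm{LB}(T_0,d-1)+\mathrm{LB}(T_1,d-1)$ otherwise. Then $V(T,d)\ge \mathrm{LB}(T,d)$.

*Proof:* The lower bound in (a) is (1) for two leaves with no old features. Conversely, a stump computes one of the $2(d+1)$ functions $0,1,x_i,1-x_i$, so shattering $m$ points requires $2^m\le2(d+1)$. Part (b) is (1) with $n=1$. Part (c) follows from (a) and (b) by induction. ■

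**Corollary 1** ([1, Corollaries 1 and 2])**:** If the $N\ge1$ nodes of $T$ form a single downward path, then $V(T,d)\ge\lfloor\log_2(d-N+2)\rfloor+N$. If all leaves of $T$ are at depth $h\ge1$, then $V(T,d)\ge2^{h-1}(\lfloor\log_2(d-h+2)\rfloor+1)$.

*Proof:* In the first case the recursion (c) ends at $N-1$ leaves and one stump with $d-N+1$ features. In the second it ends at $2^{h-1}$ stumps with $d-h+1$ features each. ■

## III. Generalization to $L$-ary Trees

Now let feature $i$ take values in $\{0,\dots,L_i-1\}$, where $L_i\ge2$. A node that tests it has one branch for each value. Write $V(T,X)$ for the VC-dimension of the class with structure $T$ on the input space $X$, the class being assumed nonempty.

**Theorem 3:** Let $T$ have subtrees $T_0,\dots,T_{L-1}$, and let $X'$ be $X$ with $n\ge1$ additional $L$-valued features. Then

$$V(T,X')\ \ge\ \sum_{a=0}^{L-1}V(T_a,X)+\lfloor\log_2(n+1)\rfloor-1.$$

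*Proof:* Treat $T_0$ and $T_1$ as in Theorem 1. For each $a\ge2$, add a largest set shattered by $T_a$, with all new features equal to $a$. Whichever new feature the root tests, these are exactly the points that reach $T_a$. ■

The case $n=1$ is [1, Theorem 4].

For a single node on $d\ge1$ discrete features, [1, Theorem 3] asserts that the VC-dimension equals

$$U=\Big\lfloor\log_2\Big(1+\sum_{i=1}^d(2^{L_i-1}-1)\Big)\Big\rfloor+1.$$

Only the upper bound is proved there, and the equality is false in general. The next theorem replaces it and is independent of the rest of this paper.

**Theorem 4:** The VC-dimension of a single node on discrete features is $U$ or $U-1$, and both cases occur.

*Proof: Upper bound.* The class consists of two constants and $\sum_i(2^{L_i}-2)$ other functions. The integer part of the binary logarithm of this total is $U$.

*Lower bound.* Let $k=\lfloor\log_2\sum_i2^{L_i-2}\rfloor$. Since $1+\sum_i(2^{L_i-1}-1)\le2\sum_i2^{L_i-2}$, we have $U\le k+2$. So it suffices to shatter $k+1$ points.

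Order the features so that $L_1\ge\dots\ge L_d$. Starting at 0, lay down consecutive intervals of integers $I_1,\dots,I_d$, with $|I_i|=2^{L_i-2}$. They cover $0,\dots,2^k-1$. Each $I_i$ starts at a multiple of its length, so its members have the same binary digit in each position $j\ge L_i-2$, counting positions from 0.

Take the origin and points $p_0,\dots,p_{k-1}$. Feature $i$ of $p_j$ is $j+2$ if $j<L_i-2$, and is otherwise the common digit of $I_i$ in position $j$. The class is closed under complement, so we need only realize labelings that give the origin 0. Let $y<2^k$ be the integer whose digit in position $j$ is the label of $p_j$, and test the feature $i$ with $y\in I_i$. Give branches 0 and 1 the labels 0 and 1. If branch $j+2$ is occupied, it contains only $p_j$, and we give it the label of $p_j$. This realizes the labeling.

*Both cases occur.* Binary features give $U$, by Theorem 2(a). For eleven ternary features, $U=\lfloor\log_2 34\rfloor+1=6$, and we show that no six points are shattered.

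Consider the unordered splits of six points into two nonempty parts. Give weight 2 to the ten splits of type $3+3$, weight 1 to the fifteen of type $2+4$, and weight 0 to the rest. The total is 35. A ternary feature divides the points into at most three groups, and each split it realizes separates one group from the rest. If some group has three points, the group sizes are $(3,3)$ or $(3,2,1)$, and the feature realizes weight 2 or 3. Otherwise it realizes at most three splits, each of weight at most 1. Eleven features therefore realize weight at most $33<35$. ■

Thus the algorithm LB-L-ary of [1] can overestimate the VC-dimension. The value $U-1$ is always valid for its single-node case.

## IV. Generalization to Trees with Continuous Features

On $\mathbb R^d$, with $d\ge1$, a node sends a point left if $x_i\le\theta$ and right otherwise. A feature may now be reused with different thresholds, so the step of Theorem 1 can draw on all $d$ features at every node.

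**Theorem 5:** On $\mathbb R^d$, every binary structure with $N$ nodes has VC-dimension at least $1+N\lfloor\log_2(d+1)\rfloor$.

*Proof:* Let $k=\lfloor\log_2(d+1)\rfloor$. Name $2^k-1$ of the features by the nonempty sets $A\subseteq\{1,\dots,k\}$, and ignore the others. Number the leaves $0,\dots,N$ from left to right. For $1\le v\le N$, let node $v$ be the node where the paths to leaves $v-1$ and $v$ part. It will test $x_{A_v}\le v-\frac12$. This is a binary search tree: whatever the sets $A_v$ are, the point $(u,\dots,u)$ reaches leaf $u$.

Take the origin and points $z_{v,j}$ for $1\le v\le N$ and $1\le j\le k$. Feature $A$ of $z_{v,j}$ is $v$ if $j\in A$, and $v-1$ otherwise. Only node $v$ distinguishes these two values. So $z_{v,j}$ reaches leaf $v$ if $j\in A_v$, and leaf $v-1$ otherwise.

Given a labeling, assign leaf 0 the label of the origin. For $v=1,\dots,N$ in turn, let $A_v$ consist of those $j$ for which the label of $z_{v,j}$ differs from that of leaf $v-1$, or of all $j$ if there are none. The points $z_{v,j}$ with $j\in A_v$ share a label, which we assign to leaf $v$. All $1+Nk$ points are then classified correctly. ■

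Moving each coordinate by less than $\frac12$ changes no test. The sample may therefore be given distinct feature values, as assumed in [1].

The case $N=1$ is [1, Corollary 3]. More generally, let $B$ be the number of nodes with two leaf children. The algorithm LB-continuous of [1] credits $\lfloor\log_2d\rfloor+1$ to each of these nodes and 1 to each of the other $N+1-2B$ leaves. Its output is

$$1+(N-B)+B\lfloor\log_2d\rfloor\ \le\ 1+N\lfloor\log_2(d+1)\rfloor,$$

so Theorem 5 implies that bound too.

## V. Tightness of the Bounds

In [1], tightness is tested by exhaustive search with three and four binary features. Theorem 1 determines what happens when the number of features grows.

**Corollary 2:** If $T$ has $N\ge1$ nodes and height $h\le d$, then

$$1+N\log_2\frac d{2h}\ \le\ V(T,d)\ \le\ 1+N\log_2(2d).$$

*Proof:* There are at most $2^{N+1}d^N$ hypotheses, which gives the upper bound. For the lower bound, apply (1) with $n=\lfloor d/h\rfloor$ at every node, from the root down. Each path uses at most $hn\le d$ features. With $k=\lfloor\log_2(n+1)\rfloor$, each of the $N+1$ leaves contributes 1 and each node contributes $k-1$. Hence $V(T,d)\ge1+Nk$, and $k>\log_2(d/h)-1$. ■

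For a fixed structure, then, $V(T,d)=N\log_2d+O(1)$, whereas $\mathrm{LB}(T,d)=B\log_2d+O(1)$. Since $B<N$ whenever $N\ge2$, the gain over Theorem 2(c) is unbounded for every structure larger than a stump.

## VI. Conclusion

The single-node lower bound and the subtree inequality of [1] are two cases of inequality (1), whose proof consists of cloning one point and letting the root redirect the misclassified clones. The same step yields the $L$-ary subtree inequality and the continuous bounds of [1]. It also shows that in a fixed binary structure every node, and not only each bottom node, contributes about $\log_2d$ to the VC-dimension.
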